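\documentclass[11pt]{article}
\usepackage[a4paper, total={17cm, 25cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\GL}{GL}

\title{The Convergence Rate of Ratio Consensus\\ for Prescribed Initial Values and at Individual Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerencsér and Szemerédi bounded the convergence rate of ratio consensus on augmented networks by the gap between the first two Lyapunov exponents. They showed that the largest error attains the bound for almost every initial condition, and asked whether this remains true when the virtual nodes start empty. Under weaker assumptions than theirs, we characterize when a prescribed initial condition converges faster, and we show that the answer is negative in general. Under an additional finite energy condition and a spanning condition, we prove that for \emph{every} initial condition and \emph{every} node, the error almost surely either vanishes from some time on or attains the bound. The running sum algorithm meets these conditions on all strongly connected networks, provided that the losses are stationary and ergodic and each loss pattern has positive conditional probability. If moreover the losses are Markovian and the coefficients are algebraic, then all nonzero errors agree up to a polynomial factor and, unless consensus is reached in finite time, the logarithm of the largest error obeys a central limit theorem.
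\end{abstract}

\section{Introduction}\label{sec:intro}

Ratio consensus lets the nodes of a directed network compute an average by exchanging local messages. It originates in the push-sum protocol of Kempe, Dobra and Gehrke \cite{KDG} and the weighted gossip of Bénézit et al.\ \cite{Ben}. The running sum algorithm of Hadjicostis et al.\ \cite{HVD} makes it robust against packet loss. That algorithm becomes linear once a virtual buffer node is attached to each link.

Gerencsér and Gerencsér \cite{GG} identified the almost sure rate of ratio consensus with the gap $\lambda_1-\lambda_2$ between the first two Lyapunov exponents. Gerencsér and Szemerédi \cite{GS} extended this to matrices with zero rows, which covers running sums. Computable upper bounds on the rate are given in \cite{G} for independent communication and in \cite{GK} for Markovian communication.

The sharpness statements in \cite{GG,GS} have two limitations. They concern the largest error in the network, so they give no lower bound at a specified node. They also exclude an unspecified Lebesgue null set of initial vectors. The algorithm is started with equal weights and empty buffers, so all of its actual inputs lie in a null set. Whether the bound is sharp for empty buffers is asked in \cite[Remark 3.14]{GS}.

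In this paper we address both limitations. We describe the exceptional initial conditions for all processes considered in \cite{GS}. We then give two conditions under which no input and no node can beat the bound, except by reaching the exact answer. We verify them for running sums on any strongly connected network, when no loss pattern is conditionally excluded.

The closest results on a prescribed vector come from the theory of independent matrices. For invertible matrices, Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen} showed that the growth rate of a fixed vector is determined by a nonrandom filtration. Duarte and Graxinha \cite{DG} extend this theory to singular matrices under moment assumptions. Péneau \cite{Pen} treats singular matrices that are strongly irreducible and proximal. Limit theorems for invertible matrices and their coefficients are found in \cite{LP,GR,BQ}, and for norms without irreducibility in \cite{BM}. Our matrices are both singular and dependent, and a fixed vector may be annihilated in finite time.

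The rest of Section \ref{sec:intro} contains the definitions and the statements. Section \ref{sec:notes} lists the external results that we use. The general theorems are proved in Section \ref{sec:rates}, running sums are treated in Section \ref{sec:rs}, and Section \ref{sec:concl} concludes.

\subsection{Push-sum and running sums}\label{subsec:protocol}

Let $p\geq2$ and let $(A_n)$ be random nonnegative $p\times p$ matrices. Write $M_{n,k}=A_n\cdots A_{k+1}$ and $M_n=M_{n,0}$. An \emph{initial pair} $(x,w)$ consists of a value vector $x\in\bbR^p$ and a nonnegative, nonzero weight vector $w\in\bbR^p$. Put $x_n=M_nx$ and $w_n=M_nw$. When the ratios $x_n^i/w_n^i$ have a common limit $c$, we define the errors
\[
\eps_n^i=\begin{cases}|x_n^i/w_n^i-c|&\text{if }w_n^i>0,\\0&\text{if }w_n^i=0,\end{cases}
\qquad\qquad \Delta_n=\max_i\eps_n^i .
\]
The protocol \emph{terminates} if $x_n$ is a multiple of $w_n$ for some $n$. All later errors are then zero. We denote the gap by $\gamma=\lambda_1-\lambda_2$. The result we improve is the following; Condition \ref{cond:basic} is stated in the next subsection.

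\begin{theorem}[{\cite[Theorems 1.9 and 1.11]{GS}}]\label{thm:old}
Assume Condition \ref{cond:basic} and $\gamma>0$. Assume also that the finite values of the ratios $M_n^{ik}/M_n^{jk}$ grow subexponentially. Then for each initial pair the ratios have a common limit, and $\limsup\frac1n\log\Delta_n\leq-\gamma$ almost surely. Equality holds almost surely for Lebesgue almost every nonnegative pair.
\end{theorem}

Our main example is the \emph{running sum algorithm}. Let $(V,E)$ be a strongly connected directed graph without loops on $q\geq2$ \emph{real nodes}. Let $P$ be a column stochastic $V\times V$ matrix with positive diagonal, such that for $i\neq j$ we have $P^{ij}>0$ exactly when $(j,i)\in E$. Each link $a\in E$ carries a \emph{virtual node}, which holds the mass that has been sent along $a$ but not yet received. On $\bbR^{V\cup E}$ define the sending map $T$ by
\[
Te_j=P^{jj}e_j+\sum_{a=(j,i)\in E}P^{ij}e_a\quad(j\in V),\qquad Te_a=e_a\quad(a\in E).
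\]
For $S\subseteq E$, the delivery map $C_S$ sends $e_a$ to $e_i$ for each $a=(j,i)\in S$ and fixes the other basis vectors. If $S_n$ is the set of links that work at step $n$, then $A_n=C_{S_n}T$.

\subsection{Definitions and conditions}

\begin{cond}\label{cond:basic}
The process $(A_n)$ is strictly stationary and ergodic, $\bbE\log^+\|A_1\|<\infty$ and $\lambda_1>-\infty$. The matrices are nonnegative and have no zero column. The process is \emph{weakly sequentially primitive}: there is an almost surely finite time $\tau$ such that every row of $M_\tau$ is strictly positive or zero.
\end{cond}

We extend the process to all $n\in\mathbb Z$ and let $\cF_n$ be the completed $\sigma$-algebra generated by $A_k$, $k\leq n$. A \emph{stationary family} is a sequence whose $n$th term is a fixed measurable function of $(A_{n+k})_{k\in\mathbb Z}$.

\begin{defi}\label{def:dis}
The \emph{disagreement process} consists of a space $H$, maps $B_n\in\End(H)$ and vectors $\xi_n\in H$. In its \emph{general version},
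\[
H=\bbR^p\wedge\bbR^p,\qquad B_n=e^{-2\lambda_1}A_n\wedge A_n,\qquad \xi_n=e^{-2\lambda_1n}x_n\wedge w_n .
\]
If all $A_n$ are column stochastic, we may instead use the \emph{stochastic version},
\[
H=\{y\in\bbR^p:\1^\top y=0\},\qquad B_n=A_n|_H,\qquad \xi_n=x_n-\frac{\1^\top x}{\1^\top w}\,w_n .
\]
We write $B_{n,k}=B_n\cdots B_{k+1}$.
\end{defi}

In both versions $\xi_n=B_{n,0}\xi_0$, and termination means that $\xi_n=0$ for some $n$. In the column stochastic case $\lambda_1=0$, so $-\gamma=\lambda_2$. Statements that name no version hold for either one.

\begin{cond}[Finite energy]\label{cond:energy}
If $A_0$ is replaced by a copy that is independent of the whole process, then the law of the new sequence is absolutely continuous with respect to the law of $(A_n)_{n\in\mathbb Z}$.
\end{cond}

The notion comes from percolation theory \cite{NS}. Every i.i.d.\ process has finite energy. For a process with finitely many values, the condition says that each value of $A_0$ has almost surely positive conditional probability given the other matrices. Finite Markov chains with positive transition probabilities are examples. No uniform lower bound and no mixing rate is required.

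\begin{cond}[Spanning]\label{cond:span}
There are subspaces $N,U\subseteq H$ and an integer $m\geq1$ with the following property. Let
\[
\cE=\{X\in\End(H):XN=0,\ XH\subseteq U\},
\]
and let $W$ be a product of $m$ independent copies of $B_0$. Then $\bbP(W\in\cE)>0$, and $\cE$ is contained in the linear span of the support of $W$.
\end{cond}

For $N=0$ and $U=H$, this says that the products of length $m$ span $\End(H)$, a condition familiar from quantum channels \cite{SPWC}. The subspaces $N$ and $U$ make room for virtual nodes.

\subsection{Main theorems}

The first theorem contains Theorem \ref{thm:old} and needs no subexponentiality. Its main point is part (b): for every initial pair, faster convergence is caused by a linear relation that already holds at a finite time.

\begin{theorem}\label{thm:exceptional}
Assume Condition \ref{cond:basic}.
\begin{enumerate}
\item[(a)] We have $\gamma>0$. Almost surely, for all initial pairs the ratios converge to $c=vx/vw$, where $v$ is a positive random row vector, and
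\[
\rho(x,w)=\lim_{n\to\infty}\frac1n\log\Delta_n
\]
exists and is at most $-\gamma$. For Lebesgue almost every pair it equals $-\gamma$ almost surely.
\item[(b)] For each $\beta\in\bbR$ there is a stationary family of subspaces $K_n^\beta\subseteq H$, with $K_n^\beta$ measurable with respect to $\cF_n$, such that for every initial pair, almost surely,
\[
\rho(x,w)<\beta\quad\Longleftrightarrow\quad\xi_n\in K_n^\beta\text{ for some }n\geq0 .
\]
If $(A_n)$ is i.i.d., then $K_n^\beta$ is a single nonrandom subspace.
\end{enumerate}
\end{theorem}

Subsection \ref{subsec:example} gives an i.i.d.\ process for which every pair that vanishes on the virtual nodes beats the bound. So some further assumption is needed in the next theorem, which gives sharpness for all pairs and all nodes.

\begin{theorem}\label{thm:every}
Assume Conditions \ref{cond:basic}, \ref{cond:energy} and \ref{cond:span}. For every initial pair the following hold almost surely.
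\begin{enumerate}
\item[(a)] Either the protocol terminates, or $\lim\frac1n\log\Delta_n=-\gamma$.
\item[(b)] For every node $i$, either $\eps_n^i=0$ for all large $n$, or $\limsup\frac1n\log\eps_n^i=-\gamma$.
\item[(c)] Suppose that the stochastic version is used, that $\gamma<\infty$, and that the $i$th coordinate does not vanish identically on $U$. Then the first alternative in (b) occurs only if the protocol terminates.
\end{enumerate}
\end{theorem}

Under stronger assumptions we can compare the nodes at all large times and find the second order term. By a \emph{product} we mean a finite, possibly empty, product of possible values of $B_0$.

\begin{theorem}\label{thm:fine}
Let $(A_n)$ be a stationary Markov chain, with all transition probabilities positive, on a finite set of column stochastic matrices with algebraic entries. Assume Condition \ref{cond:basic} and the stochastic version of Condition \ref{cond:span}. Assume also that $\cE$ lies in the Zariski closure of the set of products. Then there are constants $C$ and $\sigma\geq0$ such that the following hold for every initial pair.
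\begin{enumerate}
\item[(a)] Almost surely, for all large $n$ and all $i$, either $\eps_n^i=0$ or $n^{-C}\Delta_n\leq\eps_n^i\leq\Delta_n$.
\item[(b)] If termination has probability less than one, then $\lambda_2>-\infty$ and, conditionally on nontermination,
\[
\frac{\log\Delta_n-n\lambda_2}{\sqrt n}\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in distribution.}
\]
If every product has rank at least two, then $\sigma>0$.
\end{enumerate}
\end{theorem}

For running sums, the spanning condition and the Zariski closure assumption are automatic. This gives a positive answer to the question of \cite{GS} for that algorithm under losses of finite energy.

\begin{theorem}\label{thm:rs}
Consider the running sum algorithm. Let $(S_n)$ be stationary and ergodic, and assume that $\bbP(S_0=S\mid S_k,\,k\neq0)>0$ almost surely for every $S\subseteq E$.
\begin{enumerate}
\item[(a)] For every initial pair, almost surely either the protocol terminates or
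\[
\lim_{n\to\infty}\frac1n\log\Delta_n=\limsup_{n\to\infty}\frac1n\log\eps_n^i=\lambda_2\qquad\text{for every }i\in V.
\]
If $\lambda_2>-\infty$ and $w$ is supported on $V$, then termination has probability zero for all $x\in\bbR^V$ outside countably many proper subspaces of $\bbR^V$.
\item[(b)] If $(S_n)$ is a Markov chain and $P$ has algebraic entries, then the conclusions of Theorem \ref{thm:fine} hold.
\item[(c)] Suppose that $(S_n)$ is a Markov chain and that the off-diagonal entries of $P$ are rational, with reduced numerators divisible by a common prime. Then for every nonproportional pair $(x,w)$ supported on $V$ and every $i\in V$,
\[
\frac1n\log\eps_n^i\to\lambda_2>-\infty\quad\text{a.s.},\qquad
\frac{\log\eps_n^i-n\lambda_2}{\sqrt n}\to\mathcal N(0,\sigma^2)\quad\text{in distribution.}
\]
Here $\sigma$ depends on neither the pair nor the node, and $\sigma>0$ if $q\geq3$.
\end{enumerate}
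\end{theorem}

The matrices $P$ in (c) are dense among the admissible ones, as one sees by taking even numerators and odd denominators.

\section{Notes on random matrix products}\label{sec:notes}

We use Oseledec's theorem \cite{Ose,Rag} in the following form. Let $(B_n)$ be stationary and ergodic with $\bbE\log^+\|B_1\|<\infty$. Almost surely, $\lim\frac1n\log\|B_n\cdots B_1\eta\|$ exists in $[-\infty,\infty)$ for all vectors $\eta$. Its largest value is the nonrandom \emph{top exponent} $\lim\frac1n\log\|B_n\cdots B_1\|$. The vectors for which the limit is below a given real number form a subspace. The top exponents of $(A_n)$ and $(A_n\wedge A_n)$ are $\lambda_1$ and $\lambda_1+\lambda_2$.

The remaining results of this section are needed only for Theorem \ref{thm:fine} and Theorem \ref{thm:rs}(b,c). A subsemigroup of $\GL_r(\bbR)$ is \emph{strongly irreducible} if it preserves no finite union of nonzero proper subspaces. It is \emph{proximal} if some element has a simple eigenvalue that strictly dominates the others in modulus. Rescaling the elements affects neither property. A Zariski dense subsemigroup has both, the second by the theorem of Gol'dsheid and Margulis \cite{GM}.

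\begin{theorem}\label{thm:classical}
Let $G_k$ be i.i.d.\ in $\GL_r(\bbR)$, with $\bbE\max(\|G_1\|,\|G_1^{-1}\|)^a<\infty$ for some $a>0$. Suppose that their support generates a strongly irreducible and proximal semigroup. For $\eta\neq0$ put $\eta_k=G_k\cdots G_1\eta$.
\begin{enumerate}
\item[(i)] There are $b>0$ and $l_0$ such that for all $k\geq l\geq l_0$, all $\eta\ne0$ and all linear forms $f$,
\[
\bbP\big(|f\eta_k|<e^{-l}\|f\|\,\|\eta_k\|\big)\leq e^{-bl}.
\]
\item[(ii)] There are $\chi\in\bbR$ and $s\geq0$, independent of $\eta$, such that $\frac1k\log\|\eta_k\|\to\chi$ almost surely and $\log\|\eta_k\|-k\chi$ satisfies the functional central limit theorem with variance $s^2$. If $r\geq2$, then $s>0$.
\end{enumerate}
\end{theorem}

Part (i) is \cite[Lemma 14.11]{BQ}. For (ii) see \cite{LP}, and also \cite{CDJ,BM}. When $r=1$, part (i) is trivial and part (ii) concerns sums of i.i.d.\ variables.

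\begin{theorem}[Cartan; see \cite{GQS}]\label{thm:cartan}
A complex Lie subalgebra of $\mathfrak{gl}(\mathbb C^d)$ that acts irreducibly and contains an element of rank one is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}(\omega)$ or $\mathfrak{sp}(\omega)\oplus\mathbb CI$, where $\omega$ is a symplectic form.
\end{theorem}

\section{Exact convergence rates}\label{sec:rates}

We begin by reducing the error to the disagreement process. The use of exterior products goes back to Atar and Zeitouni \cite{AZ}, and the monotonicity of the extreme ratios is \cite[Lemma 18]{GG}.

\begin{lemma}\label{lem:reduction}
Assume Condition \ref{cond:basic}. There is a positive random row vector $v$ with $v\1=1$, depending only on $A_1,A_2,\dots$, such that almost surely, for all initial pairs, the ratios converge to $c=vx/vw$ and
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac1n\log\Delta_n=\lim_{n\to\infty}\frac1n\log\|\xi_n\| .
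\end{equation}
The top exponent of $(B_n)$ is $-\gamma$, and $\gamma>0$.
\end{lemma}

\begin{proof}
For $n\geq\tau$ every row of $M_n$ is strictly positive or zero. Call $i$ \emph{active} at time $n$ in the first case. Active nodes have $w_n^i>0$, and the others have $x_n^i=w_n^i=0$. For active $i$ put $z_n^i=x_n^i/w_n^i$. If $\tau\leq k<n$, then
\begin{equation}\label{eq:convex}
z_n^i=\sum_{j\text{ active at }k}\frac{M_{n,k}^{ij}w_k^j}{w_n^i}\,z_k^j
\end{equation}
is a convex combination. So the intervals $[\min_iz_n^i,\max_iz_n^i]$ are nested. Let $D_n$ be their lengths.

Choose $l$ and $\kappa>1$ such that, with positive probability, every row of $M_l$ is zero or has all its entries in $[1/\kappa,\kappa]$. Call $n\geq\tau+l$ \emph{good} if $M_{n,n-l}$ has this property. By the ergodic theorem the good times have a positive nonrandom density. In particular, the quotient of consecutive good times tends to $1$. At a good time,
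\begin{equation}\label{eq:balanced}
\kappa^{-1}\|w_{n-l}\|_1\leq w_n^i\leq\kappa\|w_{n-l}\|_1\qquad\text{for all active }i .
\end{equation}
Hence the $j$th coefficient in \eqref{eq:convex}, with $k=n-l$, is at least $\kappa^{-2}w_k^j/\|w_k\|_1$ for every active $i$. This gives $D_n\leq(1-\kappa^{-2})D_{n-l}$. Using good times at least $l$ apart, we get $\limsup\frac1n\log D_n\leq-a$ for a constant $a>0$. Thus the intervals shrink to a point $c(x,w)$, and $D_n/2\leq\Delta_n\leq D_n$.

The map $x\mapsto c(x,\1)$ is linear; call it $v$. Then $v\1=1$. Also $ve_j>0$, because for the pair $(e_j,\1)$ all ratios at time $\tau$ are positive. Dividing the ratios for $(x,\1)$ by those for $(w,\1)$ gives $c(x,w)=vx/vw$.

The vector $M_\tau w$ lies between two positive multiples of $M_\tau\1$, so $\|w_n\|=e^{\lambda_1n+o(n)}$. The coordinates of $x_n\wedge w_n$ are $w_n^iw_n^j(z_n^i-z_n^j)$ for active $i,j$, and zero otherwise. By \eqref{eq:balanced}, at good times $D_n$ is within constant factors of $\|x_n\wedge w_n\|/\|w_n\|^2$. Oseledec's theorem now gives \eqref{eq:rate} along the good times in the general version. Since $D_n$ is monotone and the quotient of consecutive good times tends to $1$, it holds along all times.

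In the general version the top exponent is $\lambda_1+\lambda_2-2\lambda_1=-\gamma$, and some $e_i\wedge e_j$ attains it. So $\max_{x,w}\rho(x,w)=-\gamma$, and $\gamma\geq a>0$.

In the stochastic case, $\1^\top x/\1^\top w=\1^\top x_n/\1^\top w_n$ lies in all the intervals and therefore equals $c$. Thus $\xi_n^i=w_n^i(z_n^i-c)$ for active $i$. At good times $\|\xi_n\|$ is within constant factors of $\Delta_n$, and \eqref{eq:rate} follows as before. As $\xi_0$ ranges over all of $H$, the top exponent is again $\max\rho=-\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exceptional}}

Call a stationary family of subspaces $L_n\subseteq H$ \emph{invariant} if $L_n$ depends only on $A_k$, $k>n$, and $L_{n-1}=\{\eta:B_n\eta\in L_n\}$ almost surely. The basic example is
\begin{equation}\label{eq:slow}
L_n^\beta=\Big\{\eta\in H:\limsup_{k\to\infty}\frac1k\log\|B_{k,n}\eta\|<\beta\Big\}.
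\end{equation}
Membership in $L_n$ is decided by the future. The next lemma shows that a trajectory can belong to such a family only by entering a part of it that is known from the past.

\begin{lemma}\label{lem:predict}
Let $(L_n)$ be invariant. There is a stationary family of $\cF_n$-measurable subspaces $K_n$, with $K_n\subseteq L_n$ almost surely, that has the following property. For every $\cF_0$-measurable vector $\xi$, almost surely on $\{\xi\in L_0\}$ we have $B_{n,0}\xi\in K_n$ for all large $n$. If $(A_n)$ is i.i.d., then $K_n$ is nonrandom.
\end{lemma}

\begin{proof}
Fix an inner product on $H$. Let $\Pi_n$ be the orthogonal projection onto $L_n^\perp$, and set
\[
Q_n=\bbE(\Pi_n\mid\cF_n),\qquad K_n=\ker Q_n .
\]
In the i.i.d.\ case $\Pi_n$ is independent of $\cF_n$, so $Q_n$ is constant. For bounded $\cF_n$-measurable $\eta$ we have
\begin{equation}\label{eq:quad}
\bbE(\|\Pi_n\eta\|^2\mid\cF_n)=\langle\eta,Q_n\eta\rangle .
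\end{equation}
Applying this to the projections of a fixed basis onto $K_n$ shows that $K_n\subseteq L_n$ almost surely.

Let $\delta_n$ be the least positive eigenvalue of $Q_n$, with $\delta_n=1$ if $Q_n=0$. This sequence is positive and stationary, so $\limsup\delta_n>0$ almost surely. Put $\xi_n=B_{n,0}\xi$. Let $\eta$ be the component of $\xi_n$ orthogonal to $K_n$, normalized to length one when it is nonzero. If $\xi\in L_0$, then $\xi_n\in L_n$, and so $\Pi_n\eta=0$. Hence \eqref{eq:quad} gives
\begin{equation}\label{eq:levy}
\bbP(\xi\notin L_0\mid\cF_n)\geq\delta_n\,\1_{\{\xi_n\notin K_n\}} .
\end{equation}
By Lévy's zero--one law, the left side tends to $0$ almost surely on $\{\xi\in L_0\}$. So on this event $\xi_k\in K_k$ for some $k$.

The event $\{\xi_k\in K_k\}$ belongs to $\cF_k$, and up to a null set it is contained in $\{\xi\in L_0\}$. On it, the left side of \eqref{eq:levy} therefore vanishes for all $n\geq k$. This forces $\xi_n\in K_n$ for all $n\geq k$.
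\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exceptional}]
Lemma \ref{lem:reduction} gives (a), apart from its last sentence, which is trivial if $\gamma=\infty$. If $\gamma<\infty$, then $L_0^{-\gamma}$ is a proper subspace of $\bbR^p\wedge\bbR^p$. The pairs with $x\wedge w\in L_0^{-\gamma}$ are then zeros of a nonzero bilinear form, and Fubini's theorem finishes (a).

By \eqref{eq:rate}, $\rho(x,w)<\beta$ means that $\xi_0\in L_0^\beta$. Apply Lemma \ref{lem:predict} to $(L_n^\beta)$ to obtain $K_n^\beta$ and the forward implication in (b). The converse follows from $K_n^\beta\subseteq L_n^\beta$ and invariance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:every}}

We use Condition \ref{cond:energy} through \emph{resampling}. Applying it at the positions $1,\dots,m$ in turn shows that an almost sure property of the process remains almost sure when $A_1,\dots,A_m$ are replaced by independent copies. This replaces $B_{m,0}$ by a copy of $W$ that is independent of the original process. Functions of the other matrices are unchanged. In particular, $\bbP(B_{m,0}\in\cE)>0$ under Condition \ref{cond:span}. Note also that
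\begin{equation}\label{eq:orbit}
\{X\eta:X\in\cE\}=U\qquad\text{for every }\eta\notin N .
\end{equation}

\begin{lemma}\label{lem:kill}
Assume Conditions \ref{cond:energy} and \ref{cond:span} for the stationary ergodic process $(A_n)$. Let $(L_n)$ be invariant, with $L_0\neq H$ almost surely, and let $\xi$ be $\cF_0$-measurable. Then almost surely on $\{\xi\in L_0\}$ we have $B_{n,0}\xi=0$ for some $n$.
\end{lemma}

\begin{proof}
Take $K_n$ from Lemma \ref{lem:predict}. By invariance, almost surely $B_{m,0}K_0\subseteq L_m$ and $B_{m,0}H\not\subseteq L_m$. Neither $K_0$ nor $L_m$ involves $A_1,\dots,A_m$. Resampling gives
\[
WK_0\subseteq L_m\quad\text{and}\quad WH\not\subseteq L_m\qquad\text{almost surely,}
\]
with $W$ independent of $(K_0,L_m)$.

Fix a typical value of $(K_0,L_m)$. The first relation is linear in $W$, so it holds on the span of the support of $W$, and hence on $\cE$. The second relation and $\bbP(W\in\cE)>0$ give $U\not\subseteq L_m$. By \eqref{eq:orbit}, these two facts force $K_0\subseteq N$.

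By stationarity $K_n\subseteq N$ for all $n$. So on $\{\xi\in L_0\}$ we have $B_{n,0}\xi\in N$ for all large $n$. By ergodicity $B_{n+m,n}\in\cE$ for infinitely many $n$, and such a block annihilates $N$.
\end{proof}

The last two lemmas use no positivity, so they also apply backwards in time. Consider the reversed process $(A_{1-n})$, acting on linear forms by $f\mapsto fB_{1-n}$. It is stationary and ergodic and has finite energy. It satisfies Condition \ref{cond:span} with the annihilators of $U$ and $N$ in place of $N$ and $U$. Its first $k$ steps send $f$ to $fB_{0,-k}$, and its past at time $0$ is generated by $A_1,A_2,\dots$. Its top exponent is $-\gamma$, because $B_{0,-k}$ and $B_{k,0}$ have the same law. Applying Lemma \ref{lem:kill} to its family \eqref{eq:slow} with $\beta=-\gamma$ gives the following.

\begin{lemma}\label{lem:dual}
Assume the conditions of Theorem \ref{thm:every} and $\gamma<\infty$. Let $f$ be a random linear form on $H$ that depends only on $A_1,A_2,\dots$. Almost surely, if $\lim\frac1k\log\|fB_{0,-k}\|<-\gamma$, then $fB_{0,-k}=0$ for some $k$. \qed
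\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:every}]
If $\gamma=\infty$, everything follows from Theorem \ref{thm:exceptional}(a). Let $\gamma<\infty$. Part (a) is Lemma \ref{lem:kill} for $(L_n^{-\gamma})$, combined with \eqref{eq:rate}.

For (b), we first express the error at node $i$ through a stationary family of linear forms $\phi_n$. In the stochastic version let $\phi_n=e_i^\top$. Then $|\phi_n\xi_n|=w_n^i\eps_n^i$ for $n\geq\tau$. In the general version, let $v_n$ be the vector of Lemma \ref{lem:reduction} for the process $A_{n+1},A_{n+2},\dots$, and put
\[
\phi_n(y\wedge z)=y^i\,(v_nz)-z^i\,(v_ny).
\]
Restarting the protocol at time $n$ shows that $c=v_nx_n/v_nw_n$. Hence $|\phi_n\xi_n|=e^{-2\lambda_1n}w_n^i(v_nw_n)\eps_n^i$ for $n\geq\tau$. In both versions $\phi_n$ depends only on $A_k$, $k>n$, and for $n\geq\tau$
\begin{equation}\label{eq:phi}
|\phi_n\xi_n|\leq e^{o(n)}\eps_n^i,\qquad\qquad \phi_n\xi_n=0\iff\eps_n^i=0 .
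\end{equation}

The subspaces
\[
L_n=\Big\{\eta\in H:\limsup_{k\to\infty}\frac1k\log|\phi_kB_{k,n}\eta|<-\gamma\Big\}
\]
form an invariant family. Since $L_1=H$ implies $L_0=H$, stationarity and ergodicity show that $\{L_0=H\}$ has probability $0$ or $1$.

\emph{Case 1: $L_0\neq H$ almost surely.} By Lemma \ref{lem:kill}, either the protocol terminates or $\xi_0\notin L_0$. In the latter event \eqref{eq:phi} gives $\limsup\frac1n\log\eps_n^i\geq-\gamma$. The opposite inequality is Theorem \ref{thm:exceptional}(a). This proves (b) and (c) in Case 1.

\emph{Case 2: $L_0=H$ almost surely.} We show that the error at $i$ is eventually zero. Put
\[
Y_k=\frac1k\log\|\phi_kB_{k,0}\|,\qquad Z_k=\frac1k\log\|\phi_0B_{0,-k}\| .
\]
For each $k$ these have the same law. Almost surely $\limsup Y_k<-\gamma$, and $Z=\lim Z_k$ exists by Oseledec's theorem. For $t<-\gamma$,
\[
\bbP(Z\geq-\gamma)\leq\liminf_k\bbP(Z_k>t)=\liminf_k\bbP(Y_k>t)\leq\bbP(\limsup_kY_k\geq t).
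\]
Letting $t\uparrow-\gamma$ gives $Z<-\gamma$ almost surely. By Lemma \ref{lem:dual} and stationarity, almost surely each $\phi_n$ vanishes on
\[
R_n=\bigcap_{k<n}B_{n,k}H .
\]
Let $r$ be the least rank that some $B_{k,0}$ takes with positive probability. Almost surely all $B_{n,k}$ have rank at least $r$. By ergodicity, $B_{n,0}$ has rank exactly $r$ for all large $n$. For these $n$ we have $R_n=B_{n,0}H$, and so $\phi_n\xi_n=0$. By \eqref{eq:phi}, this proves (b).

It remains to exclude Case 2 under the assumptions of (c). We have $B_{m,0}R_0\subseteq R_m$, so $e_i^\top B_{m,0}R_0=0$ almost surely. Since $R_0$ is $\cF_0$-measurable, resampling and linearity give $e_i^\top XR_0=0$ for all $X\in\cE$. As $e_i^\top U\neq0$, \eqref{eq:orbit} shows that $R_0\subseteq N$ almost surely. But $R_0=B_{0,k}H$ for some $k<0$. So on the event $\{B_{m,0}\in\cE\}$, which has positive probability, some $B_{m,k}$ is zero. Then $r=0$ and $\gamma=\infty$, a contradiction.
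\end{proof}

\subsection{Proof of Theorem \ref{thm:fine}}\label{subsec:fine}

We observe the process just after occurrences of a product of minimal rank. Between two such times it acts invertibly on a fixed subspace, so Theorem \ref{thm:classical} becomes available. Below, $C$ denotes nonrandom constants that do not depend on the initial pair and may change from line to line. A \emph{word} is a finite sequence of states of the chain.

Let $r$ be the least rank of a product. If $r=0$, the protocol terminates almost surely and there is nothing to prove. So let $r\geq1$. Multiplying a product of rank $r$ on both sides by a product that lies in $\cE$, we obtain a word of length $l\geq2$ whose product $u$ has rank $r$ and lies in $\cE$. Put $J=uH$. For every product $g$, the map $ugu$ has rank $r$, so $ug|_J\in\GL(J)$.

Cut the positive time axis into consecutive pieces of length $1$ or $l$, chosen by fair coin tosses independent of the chain. Let $t_0<t_1<\cdots$ be the right endpoints of the pieces on which the chain spells the chosen word. At each $t_k$ the chain is in the same state. By the strong Markov property, the segments between consecutive $t_k$ are i.i.d.\ and independent of the history up to $t_0$. Each piece spells the word with conditional probability bounded away from zero, so the segment lengths have exponential tails. Set
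\[
G_k=B_{t_k,t_{k-1}}|_J\in\GL(J).
\]
Then $\xi_{t_0}\in J$ and $\xi_{t_k}=G_k\cdots G_1\xi_{t_0}$. The protocol terminates exactly when $\xi_{t_0}=0$.

\begin{lemma}\label{lem:induced}
The matrices $G_k$ satisfy the assumptions of Theorem \ref{thm:classical}, and $\|G_k^{\pm1}\|\leq e^{C(t_k-t_{k-1})}$. For a product $g$ of length $t$, the form $e_i^\top g|_J$ is either zero or has norm at least $e^{-C(t+1)}$.
\end{lemma}

\begin{proof}
Using pieces of length $1$, any word followed by the chosen word is a possible segment. So the possible values of $G_1$ form the semigroup $\{ug|_J:g\text{ a product}\}$. Its Zariski closure in $\End(J)$ contains $uX|_J$ for all $X\in\cE$. We have $J\subseteq U$, and $J\cap N=0$ because $u|_J$ is injective. Hence every endomorphism of $J$ extends to an element of $\cE$. The semigroup is therefore Zariski dense, and so it is strongly irreducible and proximal.

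Choose a basis of $J$ over the number field generated by the matrix entries. The number $\det(ug|_J)$ and the values of $e_i^\top g$ on this basis are fixed polynomials, over that field, in the entries of the corresponding $p\times p$ matrix product. So there is a positive integer $D$ such that each of these numbers, multiplied by $D^{t+1}$, is an algebraic integer whose conjugates all have modulus at most $e^{C(t+1)}$. The field norm of a nonzero algebraic integer has modulus at least $1$. Hence each of the numbers is zero or has modulus at least $e^{-C(t+1)}$. Products of stochastic matrices are bounded, so Cramer's rule gives the bound on $G_k^{-1}$. The moment assumption follows from the exponential tails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
We condition on the history up to $t_0$ and may assume that $\xi_{t_0}\neq0$. By the Borel--Cantelli lemma, $t_{k+1}-t_k\leq C\log k$ for all large $k$.

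The form $f_{k,t}^i=e_i^\top B_{t_k+t,t_k}|_J$ is independent of $G_1,\dots,G_k$. Apply Theorem \ref{thm:classical}(i) with $\lceil(3/b)\log k\rceil$ in place of $l$. The failure probability is at most $k^{-3}$, which is summable over all $k$, all $i$ and all $0\leq t\leq k$. So almost surely, for large $k$ and all such $i$ and $t$,
\[
|f_{k,t}^i\,\xi_{t_k}|\geq k^{-C}\|f_{k,t}^i\|\,\|\xi_{t_k}\| .
\]
Let $n$ be large, and define $k=k(n)$ by $t_k\leq n<t_{k+1}$. Column stochastic matrices do not increase the norm $\|\cdot\|_1$. Together with Lemma \ref{lem:induced}, this gives
\begin{equation}\label{eq:coordinate}
\xi_n^i=0\ \text{ if }f_{k,n-t_k}^i=0,\qquad\qquad |\xi_n^i|\geq n^{-C}\|\xi_n\|_1\ \text{ otherwise.}
\end{equation}

Next we bound the weights. By Condition \ref{cond:basic}, some word has a matrix product whose rows are all strictly positive or zero. This property is preserved by multiplication with column stochastic matrices on either side. By the Borel--Cantelli lemma, for all large $n$ that word occurs within the last $h=\lfloor C\log n\rfloor$ steps. Every nonzero row of $M_{n,n-h}$ then has all its entries at least $\alpha^h$, where $\alpha$ is the least positive entry of the possible matrices. So $w_n^i\geq n^{-C}\|w\|_1$ for every active $i$. Since $\eps_n^i=|\xi_n^i|/w_n^i$ for active $i$, we obtain
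\begin{equation}\label{eq:compare}
\eps_n^i\geq\frac{|\xi_n^i|}{\|w\|_1},\qquad\qquad
\frac{\|\xi_n\|_1}{\|w\|_1}\leq\Delta_n\leq n^C\,\frac{\|\xi_n\|_1}{\|w\|_1}.
\end{equation}
Now \eqref{eq:coordinate} and \eqref{eq:compare} prove (a).

For (b), Lemma \ref{lem:induced} gives $\|\xi_{t_k}\|\geq e^{-Ct_k}\|\xi_{t_0}\|$. By Theorem \ref{thm:every}(a) and \eqref{eq:rate}, $\frac1n\log\|\xi_n\|\to\lambda_2$. Hence $\lambda_2$ is finite. The i.i.d.\ matrices
\[
\widetilde G_k=e^{-\lambda_2(t_k-t_{k-1})}G_k
\]
also satisfy the assumptions of Theorem \ref{thm:classical}, and the same limit shows that their exponent $\chi$ is zero. For large $n$ and $k=k(n)$ we have
\[
n^{-C}\|\xi_{t_k}\|_1\leq\|\xi_{t_{k+1}}\|_1\leq\|\xi_n\|_1\leq\|\xi_{t_k}\|_1 .
\]
With \eqref{eq:compare}, this yields
\[
\log\Delta_n-n\lambda_2=\log\|\widetilde G_{k(n)}\cdots\widetilde G_1\xi_{t_0}\|+O(\log n)\qquad\text{almost surely.}
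\]
Finally, $k(n)/n\to1/\bbE(t_1-t_0)$ almost surely. The functional central limit theorem allows this random change of time and gives (b) with $\sigma^2=s^2/\bbE(t_1-t_0)$. The limit does not depend on the history on which we conditioned, and $\sigma>0$ if $r\geq2$.
\end{proof}

\subsection{Bound need not be sharp on real nodes}\label{subsec:example}

Let $p=4$. For $k\in\{3,4\}$ define $Q_k$ by
\[
Q_ke_1=\tfrac34e_1+\tfrac14e_2,\qquad Q_ke_2=\tfrac14e_1+\tfrac34e_2,\qquad Q_ke_3=Q_ke_4=e_k .
\]
Let $k_n$ be independent and uniform on $\{3,4\}$, and set
\[
A_n=\tfrac12Q_{k_n}+\tfrac16(e_1+e_2+e_{k_n})\1^\top .
\]
These matrices are column stochastic. The rows $1,2,k_n$ of $M_n$ have entries in $[1/6,1]$, and the remaining row is zero. So the assumptions of Theorem \ref{thm:old} hold. In the sense of \cite[Definition 1.4]{GS}, nodes $1,2$ are real and nodes $3,4$ are virtual.

On $H=\1^\perp$ we have $B_n=\frac12Q_{k_n}$. This map has $\ell^1$ operator norm at most $\frac12$, and it halves $y^1+y^2$. Hence $\gamma=\log2$. If $x$ and $w$ vanish on the virtual nodes, then $\xi_0$ is a multiple of $e_1-e_2$, and $B_n(e_1-e_2)=\frac14(e_1-e_2)$. By \eqref{eq:rate}, every such nonproportional pair has $\rho(x,w)=-\log4<-\gamma$.

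Thus the question of \cite[Remark 3.14]{GS} has a negative answer in general, and Condition \ref{cond:span} cannot be omitted from Theorem \ref{thm:every}.

\section{Running sums satisfy the conditions}\label{sec:rs}

We use the notation of Subsection \ref{subsec:protocol} and the stochastic version of the disagreement process. Let $U\subseteq H$ be the space of zero-sum vectors supported on $V$. Let $F=C_ET$ be the step in which all links work, so that $FH\subseteq U$. With $N=\ker(F|_H)$ we have
\[
\cE=\{XF|_H:X\in\End(U)\}.
\]
For $i,j\in V$ put
\[
d_i=P^{ii}\in(0,1),\qquad u_i=\frac{(P-I)e_i}{1-d_i}\in U,\qquad X_{ij}=u_ie_j^\top|_U .
\]
By the Perron--Frobenius theorem, the $u_i$ satisfy just one linear relation up to scaling, and its coefficients are positive. So any $q-1$ of them form a basis of $U$, and the rank one maps $X_{ij}$ span $\End(U)$. Moreover,
\begin{equation}\label{eq:mult}
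X_{kl}X_{ij}=(e_l^\top u_i)X_{kj}.
\end{equation}
Here $e_i^\top u_i=-1$, and for $l\neq i$ the number $e_l^\top u_i$ is nonzero exactly when $(i,l)\in E$.

\begin{lemma}\label{lem:span}
If every $S\subseteq E$ has positive probability, then Condition \ref{cond:span} holds with $m=2q+1$. The maps $X_{ij}$ with $(j,i)\in E$ generate $\End(U)$ as an algebra.
\end{lemma}

\begin{proof}
For a link $a=(j,i)$ and $y\in U$,
\[
F(C_{\{a\}}T-T)y=P^{ij}y^j\,F(e_i-e_a)=P^{ij}(1-d_i)X_{ij}y .
\]
So on $U$, the map $X_{ij}$ of a link is a linear combination of products of length two.

Now let $i,j\in V$ be arbitrary. There is a walk from $j$ to $i$ of length less than $q$, and a cycle through $j$ of length at most $q$. By repeating the cycle, we get a walk from $j$ to $i$ whose length lies between $q$ and $2q-1$. Select $q$ of its links, including the first and the last, so that no two omitted links are consecutive. By \eqref{eq:mult}, the product of the corresponding $q$ maps is a nonzero multiple of $X_{ij}$. This proves the second claim. It also shows that $X_{ij}F|_H$ lies in the span of the products of length $2q+1$. Finally, $F^m|_H\in\cE$.
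\end{proof}

\begin{lemma}\label{lem:zariski}
If every $S\subseteq E$ has positive probability, then $\cE$ lies in the Zariski closure $\cZ\subseteq\End(H)$ of the set of products.
\end{lemma}

\begin{proof}
The set $\cZ$ is closed under multiplication. The powers of $T$ extend to the one-parameter group
\[
T^te_j=d_j^te_j+\frac{1-d_j^t}{1-d_j}\sum_{a=(j,i)\in E}P^{ij}e_a,\qquad T^te_a=e_a\qquad(t\in\bbR).
\]
A polynomial in the entries of $T^t$ is a linear combination of real exponential functions of $t$. If it vanishes at all positive integers, it vanishes identically. So, restricting to $H$, we have $T^t\in\cZ$ for every real $t$. It follows that $C_S=(C_ST)T^{-1}\in\cZ$ for every $S$.

Let $\Gamma$ be the monoid of restrictions to $U$ of those elements of $\cZ$ that preserve $U$. Since $\Gamma F|_H\subseteq\cZ$, it suffices to show that $\Gamma$ is Zariski dense in $\End(U)$. The Zariski closure of the semigroup $\Gamma\cap\GL(U)$ in $\GL(U)$ is a real algebraic group. Let $\mathfrak g$ be its Lie algebra. It is enough to prove that $\mathfrak g=\mathfrak{gl}(U)$.

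We have $C_ET^te_j=e_j+(1-d_j^t)u_j$. Differentiating the curve $C_ET^t|_U\in\Gamma$ at $t=0$ gives
\[
Y=-\sum_{j\in V}(\log d_j)X_{jj}\in\mathfrak g,\qquad \operatorname{tr}Y=\sum_{j\in V}\log d_j\neq0 .
\]
For a link $a=(j,i)$ and $y\in U$ we have $C_{\{a\}}T^ty=T^ty+\frac{1-d_j^t}{1-d_j}P^{ij}y^j(e_i-e_a)$. Therefore
\[
C_ET^{-t}C_{\{a\}}T^t|_U=I+\frac{P^{ij}(1-d_j^t)(1-d_i^{-t})}{1-d_j}\,X_{ij}.
\]
So $\Gamma$ contains infinitely many invertible points of the line $I+\bbR X_{ij}$, and hence $X_{ij}\in\mathfrak g$ for every link $(j,i)$.

By Lemma \ref{lem:span}, the complexification of $\mathfrak g$ acts irreducibly. It contains elements of rank one and an element of nonzero trace. By Theorem \ref{thm:cartan} it is $\mathfrak{gl}$ or $\mathfrak{sp}(\omega)\oplus\mathbb CI$. These agree in dimension two, so it remains to exclude the second when $\dim U\geq4$.

Suppose that a rank one map $y\mapsto f(y)u$ lies in $\mathfrak{sp}(\omega)\oplus\mathbb CI$. Then the alternating form $f\wedge\omega(u,\cdot)$ is a multiple of $\omega$. It has rank at most two, so it is zero. Thus $f$ determines the direction of $u$. It therefore suffices to find $X_{ij},X_{kj}\in\mathfrak g$ with $i\neq k$.

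Such maps exist if some node $j$ has two out-neighbors. Otherwise the graph is a directed cycle of length $q\geq5$. For consecutive nodes $j,i,k$ on it, \eqref{eq:mult} gives $[X_{ki},X_{ij}]=-X_{kj}$. So they exist in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rs}]
The assumption on $(S_n)$ gives Condition \ref{cond:energy}. In particular every word has positive probability, and so it occurs almost surely. The real rows of $F^q$ are strictly positive and its virtual rows are zero. Hence Condition \ref{cond:basic} holds. Lemma \ref{lem:span} gives Condition \ref{cond:span}, and no real coordinate vanishes identically on $U$. The first claim of (a) now follows from Theorem \ref{thm:every} if $\lambda_2>-\infty$, and from Theorem \ref{thm:exceptional}(a) otherwise.

If a product $g$ annihilated $U$, then $gF|_H=0$, and $\lambda_2$ would be $-\infty$. So when $\lambda_2>-\infty$, the kernel of each product meets $U$ in a proper subspace. For $w$ supported on $V$, the map $x\mapsto\xi_0$ is a linear surjection from $\bbR^V$ onto $U$. There are countably many products, which proves the second claim of (a).

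In (b), all transition probabilities are positive because every word of length two has positive probability. So Lemma \ref{lem:zariski} supplies the remaining assumption of Theorem \ref{thm:fine}.

For (c), reduce modulo the common prime, which divides no denominator. Then $T\equiv I$, and each $C_S$ fixes $e_j$ for $j\in V$. So the $V\times V$ block of every product of the matrices $C_ST$ is congruent to the identity. This block is therefore invertible, and none of its rows is constant.

Invertibility shows that every product is injective on $U$. Hence a nonproportional pair supported on $V$ never terminates. In the notation of Subsection \ref{subsec:fine}, it also gives $r=q-1$ and $J=U$. Since no row is constant, $f_{k,t}^i\neq0$ for all $i\in V$. By \eqref{eq:coordinate} and \eqref{eq:compare}, $\log\eps_n^i=\log\Delta_n+O(\log n)$ almost surely. The claims now follow from (a) and Theorem \ref{thm:fine}(b).
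\end{proof}

\begin{remark}
Termination from empty buffers is also rare in terms of the packet size. Let $P=(1-s)I+sR$, where $R$ is a fixed irreducible column stochastic matrix with zero diagonal and $s\in(0,1)$. The determinant of the $V\times V$ block of each product of the matrices $C_ST$ is a polynomial in $s$ that equals $1$ at $s=0$. So for all but countably many $s$, no nonproportional pair supported on $V$ terminates. For these $s$, the display in Theorem \ref{thm:rs}(a) holds almost surely for every such pair.
\end{remark}

\section{Conclusion}\label{sec:concl}

The spectral gap was known to be the rate of the largest error for almost every input. We have characterized the inputs that converge faster, and shown that they can include all inputs with empty virtual nodes. Under the finite energy and spanning conditions, an input or a node can beat the gap only by becoming exact. For running sums the spanning condition holds on every strongly connected network, once all loss patterns are possible.

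At an individual node, Theorem \ref{thm:every} gives an upper limit. We obtain a true limit along the times of nonzero error only under the assumptions of Theorem \ref{thm:fine}. We do not know whether it exists for running sums under every loss process of finite energy.

\end{document}
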